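# Local Causal Discovery with a Near-Linear and Optimal Number of Independence Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local causal discovery is meant to be cheaper than learning the whole causal graph. Yet on $n$ variables with bounded Markov blankets, the best known worst-case bound is $O(n^2)$ conditional independence (CI) tests for both. We determine the true complexity. We introduce TRAIL, a deterministic algorithm that recovers the equivalence class graph on all possible ancestors of $t$ targets with $O(n(t+\log n))$ oracle CI tests, with or without latent confounders. Without them, its output determines the identifiability and the optimal adjustment set of every effect between the targets. We prove a matching lower bound, which holds for randomized algorithms that only decide identifiability. A single effect therefore costs $\Theta(n\log n)$ tests. In contrast, we show that global discovery needs $\Omega(n^2)$ tests even when the skeleton is a path, which separates local from global discovery. The same algorithm learns an entire graph with at most $s$ source nodes using an optimal $\Theta(n(s+\log n))$ tests.

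## 1 INTRODUCTION

Choosing a valid and statistically efficient estimator of a causal effect requires knowledge of the causal graph (Henckel et al., 2022). When only a few effects matter, local methods try to learn just the relevant part of the graph (Wang et al., 2014; Gupta et al., 2023). LOAD (Schubert et al., 2026) shows that local information suffices to decide whether an effect is identifiable and to find its optimal adjustment set.

These methods are fast in experiments, but their guarantees show no advantage over global discovery. The orientation of an edge at the treatment can depend on a distant collider. Searching for it one Markov blanket at a time costs about $n$ tests per blanket, so on a directed path LOAD performs $\Omega(n^2)$ tests. For bounded blankets, $O(n^2)$ tests already suffice to learn the whole graph (Margaritis and Thrun, 1999).

This leaves open whether the local problem is really easier than the global one, and whether statistical efficiency costs more tests than identification. We answer both questions. Our contributions are:

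- We introduce Targeted Reconstruction Along Identified Links (TRAIL). It learns the Markov blanket of every variable associated with a target, and the graph on all possible ancestors of the targets, even with latent confounders (Thm. 4.1).
- We prove that merely deciding identifiability needs as many tests, up to a constant factor (Thm. 5.1). The structure needed for efficient estimation thus comes at no extra worst-case cost.
- We prove that global discovery is quadratic even on paths, and we determine its complexity for any number of sources (Cor. 4.2 and Thm. 5.2).

For blankets of size at most a fixed $k\ge4$, the numbers of tests are as follows.

| Task | Previous upper bound | This paper |
|---|---|---|
| Identifiability and optimal adjustment set of one effect | $O(n^2)$ | $\Theta(n\log n)$ |
| Graph on the possible ancestors of $t\ge2$ targets | $O(n^2)$ | $\Theta(n(t+\log n))$ |
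| Whole graph, at most $s$ sources | $O(n^2)$ | $\Theta(n(s+\log n))$ |
| Whole graph, skeleton known to be a path | $O(n^2)$ | $\Theta(n^2)$ |

## 2 PRELIMINARIES

Let $G$ be a maximal ancestral graph (MAG) on a set $\mathbf V$ of $n$ nodes, with directed and bidirected edges. Thus an edge $X\ast\!\!\to Y$, where $\ast$ is any mark, implies that $Y$ is not an ancestor of $X$, and every non-adjacent pair can be m-separated. This allows latent confounders and excludes selection bias. Under causal sufficiency, $G$ is a directed acyclic graph (DAG).

We write $An(\cdot)$ for ancestors in $G$, and every node is its own ancestor and descendant. A *source* has no parents and a *sink* has no children. A walk, unlike a path, may repeat nodes. An interior node of a walk is a *collider* if both of its edges there point into it. A *trek* is a walk without colliders. A *collider path* is a path whose interior nodes, if any, are all colliders. A path is *unshielded* if no two nodes that are two steps apart on it are adjacent.

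The *blanket graph* $H$ is the undirected graph that joins two nodes whenever $G$ has a collider path between them. For a DAG it is the moral graph. The Markov blanket $MB(X)$ is the set of neighbors of $X$ in $H$, and $MB^+(X)=MB(X)\cup\{X\}$.

The edge marks shared by all MAGs Markov equivalent to $G$ form the partial ancestral graph (PAG), with circles for the other marks. Under causal sufficiency we use the completed partially directed acyclic graph (CPDAG) instead. We write $\mathcal G$ for whichever applies. A path $V_0,\dots,V_m$ is *possibly directed* if no edge between $V_i$ and $V_{i+1}$ has an arrowhead at $V_i$ in $\mathcal G$. For a set $\mathbf T$ of $t\ge1$ targets, $PossAn(\mathbf T)$ contains the nodes with a possibly directed path to $\mathbf T$.

A *CI test* asks whether $X\perp Y\mid\mathbf S$ for two nodes $X,Y$ and any set $\mathbf S\subseteq\mathbf V\setminus\{X,Y\}$. We assume the Markov and faithfulness conditions and oracle tests, so the answer is given by m-separation in $G$. The cost of an algorithm is its worst-case number of tests.

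**Definition 2.1 (Associated set).** The set $\mathbf R$ consists of the targets and of all nodes that are marginally dependent on some target. We put $r=|\mathbf R|$ and let $k\ge1$ bound $|MB(X)|$ for $X\in\mathbf R$.

Equivalently, $\mathbf R$ contains the nodes with a trek to $\mathbf T$. In particular, children of nodes in $\mathbf R$ are in $\mathbf R$. Our upper bound assumes nothing about the blankets of other nodes.

**Definition 2.2.** For $\mathbf W\subseteq\mathbf V\setminus\{X,Y\}$, $\mathrm{Open}(X,Y,\mathbf W)$ is the statement $X\not\perp Y\mid\mathbf V\setminus(\mathbf W\cup\{X,Y\})$. One test decides it.

## 3 RELATED WORK

Global methods based on Markov blankets spend $\Theta(n^2)$ tests on finding the blankets (Margaritis and Thrun, 1999; Mokhtarian et al., 2021; Akbari et al., 2021). For disconnected graphs this is plainly necessary, since a single edge could hide between any two isolated nodes. That argument says nothing about connected graphs. Other work studies the exponential dependence on clique sizes (Zhang et al., 2024; Franquesa Monés et al., 2026). We study the dependence on $n$.

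MB-by-MB (Wang et al., 2014) explores blankets outward from a target, and LOAD (Schubert et al., 2026) uses it as a subroutine. Later local methods allow latent variables (Xie et al., 2024; Li et al., 2026; Liu et al., 2026) or background knowledge (Ahn et al., 2026). We know of no subquadratic worst-case bound for any of them. The task of learning the graph on $PossAn(\mathbf T)$ is due to Schubert et al. (2025). Their algorithm SNAP solves it under causal sufficiency with $O(n^{d+2})$ tests for maximum degree $d\ge2$.

Near-linear bounds are known for other oracles, such as path queries on directed trees (Wang and Honorio, 2016) and covariance queries on undirected Gaussian models of bounded treewidth (Lugosi et al., 2021). Finding hidden edges by binary search is also standard (Angluin and Chen, 2008). The obstacle here is that m-separation is not monotone in the conditioning set.

We use two ideas from Claassen and Heskes (2011). Their Lem. 2 says what follows when adding one node to a conditioning set changes the answer. Their Lem. 7 traces every invariant arrowhead to such a change. Our Lem. 4.6 follows their rule-by-rule strategy, and adds that the required tests lie inside the blankets we learn.

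## 4 METHOD

Once a connected part of $H$ is known, one test can examine all of its nodes: leave that part out of the conditioning set, and ask whether $X$ depends on one of its nodes. We first show when this is valid. We then show how to grow the known part without rescanning all variables after each step.

### 4.1 Finding neighbors by binary search

Leaving a collider out of the conditioning set can close a path. This cannot happen as long as no sink is left out, and non-sinks can be recognized.

**Lemma 4.1.**

- (a) If $\mathrm{Open}(X,Y,\mathbf W)$ holds, then $H$ has a path from $X$ to $Y$ with interior in $\mathbf W$. The converse holds if $\mathbf W$ contains no sink.
- (b) If $X\not\perp Y\mid\mathbf S$ and $X\perp Y\mid\mathbf S\cup\{Z\}$, then $Z$ is not a sink.
- (c) If $Z$ has two neighbors in $H$ that are non-adjacent in $H$, then $Z$ is not a sink.

The proof is in App. A.2. TRAIL maintains a graph $\hat H$ on $\mathbf V$, with neighbor sets $\hat N(X)$, and a node set $\mathbf K$. A node is *reached* if it is connected to $\mathbf T$ in the induced subgraph $\hat H[\mathbf R]$. The state is *valid* if:

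1. $\hat H\subseteq H$, and every edge of $\hat H$ has an endpoint in $\mathbf R$;
2. $\mathbf T\subseteq\mathbf K\subseteq\mathbf R$, and $\mathbf K\setminus\mathbf T$ contains no sink;
3. all nodes of $\mathbf K$ and all endpoints of edges of $\hat H[\mathbf R]$ are reached;
4. the procedure Close below has nothing left to examine.

**Algorithm 1: Close and Attach**

*Close.* While $\hat H$ has an unexamined path $A-B-C$ with $A,B\in\mathbf R$ and $C\notin\hat N(A)$, examine it as follows. If $\mathrm{Open}(A,C,\emptyset)$ holds, add $A-C$ to $\hat H$. Otherwise add $B$ to $\mathbf K$.

*Attach*$(X)$, for any $X\in\mathbf V$:

1. Take a spanning forest $F$ of $\hat H[\mathbf K]$ in which each tree contains exactly one target, its root. Delete $X$ and $\hat N(X)$ from $F$.
2. While $F$ is not empty, take a component and list its nodes $V_1,\dots,V_m$ by increasing depth.
   - If $\mathrm{Open}(X,V_1,\{V_2,\dots,V_m\})$ fails, discard the component.
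   - Otherwise, find by binary search the least $j$ with $\mathrm{Open}(X,V_1,\{V_2,\dots,V_j\})$. Add $X-V_j$ to $\hat H$ and delete $V_j$ from $F$.
3. Run Close.

**Lemma 4.2.** In a valid state the forest $F$ exists. Attach$(X)$ finds all edges of $H$ between $X$ and the initial $\mathbf K$, and ends in a valid state. Apart from Close, it uses at most $t+k\,|MB^+(X)\cap\mathbf R|$ tests, plus $\lceil\log_2r\rceil$ tests per new edge.

The proof is in App. A.3.

### 4.2 Reaching distant nodes

A node may depend on the known part without being adjacent to it. Alg. 2 then searches for a *pivot*, a node whose inclusion changes the answer. Binary search finds such a change even for a non-monotone predicate. By Lem. 4.1(b) a pivot is not a sink, so each search permanently enlarges $\mathbf K$.

**Algorithm 2: Connect$(X,Y,\mathbf W)$**

1. While $\mathrm{Open}(X,Y,\mathbf W\cap\mathbf K)$ fails:
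   - Consider the sets obtained by adding the nodes of $\mathbf W\setminus\mathbf K$ one at a time to $\mathbf W\cap\mathbf K$. By binary search, find consecutive sets $\mathbf W'$ and $\mathbf W'\cup\{Z\}$ such that $\mathrm{Open}(X,Y,\cdot)$ fails on the first and holds on the second.
   - Run Connect$(Z,Y,\mathbf W')$, and then add $Z$ to $\mathbf K$.
   - Set $(Y,\mathbf W)\gets(Z,\mathbf W')$.
2. If $\mathrm{Open}(X,Y,\emptyset)$ holds, add $X-Y$ to $\hat H$ and run Close.
3. Run Attach$(X)$.

**Lemma 4.3.** Suppose that the state is valid, $X\in\mathbf R$, $Y\ne X$ is reached, $\mathbf W\subseteq\mathbf R\setminus\{X,Y\}$ and $\mathrm{Open}(X,Y,\mathbf W)$ holds. Then Connect$(X,Y,\mathbf W)$ ends in a valid state in which $\hat N(X)$ meets $\mathbf W\cup\{Y\}$. Over any sequence of calls, each node is a pivot at most once.

The proof is in App. A.4.

### 4.3 Targeted Reconstruction Along Identified Links

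**Algorithm 3: TRAIL$(\mathbf T,\mathbf V)$**

*Step 1: Find the associated set.* Compute $\mathbf R$ with marginal tests. Start with no edges in $\hat H$ and with $\mathbf K=\mathbf T$.

*Step 2: Learn all treks to the targets.* An ordered pair $(X,Y)$ of distinct nodes of $\mathbf R$ is *pending* if it has not been cleared, $Y\notin\hat N(X)$, and $Y\in\mathbf T$ or $\hat N(X)\cap\hat N(Y)\ne\emptyset$. While there is a pending pair:

- Let $\mathbf W=\mathbf R\setminus(\hat N(X)\cup\{X,Y\})$.
- If $\mathrm{Open}(X,Y,\mathbf W)$ holds, run Connect$(X,Y,\mathbf W)$. Otherwise clear the pair.

*Step 3: Complete the blankets.* Let $\hat k$ be the maximum degree of $\hat H$ after Step 2. Perform $\hat k+1$ rounds of the following:

- Set $\mathbf K_0\gets\mathbf K$ and run Attach$(X)$ for every $X\in\mathbf V$. This yields $MB(Y)$ for all $Y\in\mathbf K_0$.
- Process each $Y\in\mathbf K_0$ that was not processed before. For all $Z\in MB(Y)\cap\mathbf R$, $X\in\hat N(Z)\setminus\{Y\}$ and $\mathbf S\subseteq MB(Y)\setminus\{X,Z\}$, add $Z$ to $\mathbf K$ if $X\not\perp Y\mid\mathbf S$ and $X\perp Y\mid\mathbf S\cup\{Z\}$.

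*Step 4: Orient.* For each $X\in\mathbf R$, perform all tests whose variables lie in $MB^+(X)$. Read off the nodes adjacent to $X$ in $G$, and a separating set $Sep(X,Y)\subseteq MB(X)$ for every other node $Y$. Then apply the following rules exhaustively to adjacent $X,Y$ with $Y\in\mathbf R$:

- **(A1)** If $X\notin\mathbf R$, mark $X\ast\!\!\to Y$.
- **(A2)** If $X\in\mathbf R$, and tests within $MB^+(X)$ show $A\perp B\mid\mathbf S$ and $A\not\perp B\mid\mathbf S\cup\{Y\}$ with $X\in\{A,B\}\cup\mathbf S$, mark $X\ast\!\!\to Y$.
- **(A3)** If $U\ast\!\!\to X$ is marked, $U\neq Y$ is not adjacent to $Y$, and $X\in Sep(Y,U)$, mark $X\to Y$.

Read $PossAn(\mathbf T)$ from the arrowheads within $\mathbf R$, and return the graph induced on it. For a CPDAG, edges with an arrowhead are directed and the others are undirected. For a PAG, add the remaining tails on these edges with rules R4 and R8–R10 of FCI (App. A.1).

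Step 2 needs to check only $O(t+k^2)$ pairs per node, because of the following lemma.

**Lemma 4.4.** After Step 2, $\hat H$ contains every edge of every trek that ends in $\mathbf T$.

Other edges of $H$ still matter. For example, a collider shared with a node outside $\mathbf R$ can rule out a possible ancestor. Step 3 finds these edges.

**Lemma 4.5.** After Step 3, $\hat N(X)=MB(X)$ for every $X\in\mathbf R$.

Finally, FCI may derive an arrowhead in $\mathbf R$ from marks outside $\mathbf R$, which TRAIL never learns. Such derivations can always be replaced by local ones.

**Lemma 4.6.** Rules A1–A3 mark exactly the arrowheads of $\mathcal G$ at nodes of $\mathbf R$.

The proofs are in Apps. A.5–A.7. Together they give our main result.

**Theorem 4.1.** TRAIL is sound and complete: it returns $PossAn(\mathbf T)$ and the subgraph of $\mathcal G$ induced on it. It is deterministic, does not need to know $k$, and performs
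$$O\big(knt+kr\log r+k^22^kr\big)$$
CI tests.

**Corollary 4.1.** For every ordered pair of targets, the following are determined without further tests:

- under causal sufficiency, whether the effect is identifiable, the optimal adjustment set if it is, and the locally valid parent sets if it is not;
- with latent confounders, whether a valid adjustment set exists, and one such set if so.

Under causal sufficiency, non-ancestors of the outcome do not affect the semiparametric efficiency bound (Guo et al., 2023). The output therefore also contains the structure used by their efficient g-formula, which can improve on every adjustment set.

**Corollary 4.2.** If $G$ has at most $s$ sources and all its blankets have size at most $k$, then all of $\mathcal G$ can be learned with $O(kn(s+\log n)+k^22^kn)$ tests, without knowing $s$ or $k$.

The theorem and both corollaries are proved in App. A.8.

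## 5 LOWER BOUNDS

The bounds below hold for randomized algorithms that succeed with probability at least $2/3$ on each input. All hard instances are DAGs, and the bounds hold whether or not the algorithm may assume causal sufficiency.

**Theorem 5.1.** Deciding identifiability requires:

- (a) $\Omega(n\log n)$ tests for one effect, even if the skeleton is a tree and blankets have size at most 4;
- (b) $\Omega(nt)$ tests for all effects between $t\ge2$ targets, even if blankets have size at most 2;
- (c) $\Omega(2^k)$ tests for one effect if blankets have size at most $k$, for $2\le k<n$.

For fixed $k\ge4$, parts (a) and (b) match Thm. 4.1. Part (c), which adapts the construction of Zhang et al. (2024), shows that an exponential dependence on $k$ is unavoidable. The proof is in App. A.9.

**Theorem 5.2.** Learning the skeleton requires:

- (a) $\Omega(n^2)$ tests, even if it is known to be a path;
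- (b) $\Omega(n(s+\log n))$ tests for DAGs with at most $s\le n$ sources, even if blankets have size at most 3.

Blankets on a path have size at most 4. So on connected graphs with blankets of size at most 4, one effect costs $\Theta(n\log n)$ tests and the whole graph costs $\Theta(n^2)$. Part (b) matches Cor. 4.2. The proof is in App. A.10.

## 6 CONCLUSIONS

With bounded Markov blankets, the worst-case cost of targeted causal discovery is of order $n\log n$, plus $n$ per target. This is enough to learn all possible ancestors, with or without latent confounders, and it is already needed to decide identifiability. Global discovery obeys the same law with sources in place of targets.

These results count oracle tests between two variables. TRAIL uses large conditioning sets and detects dependence along long paths, so we make no finite-sample or empirical claim. The lower bounds do not cover tests between sets of variables. We leave selection bias and the exact joint dependence on $n$ and $k$ open.

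## A PROOFS

### A.1 Useful Results from Literature

For a set $\mathbf A$ closed under ancestors, let $H_{\mathbf A}\subseteq H$ be the blanket graph of $G[\mathbf A]$.

**Theorem A.1** (Thm. 3.18 in Richardson and Spirtes, 2002). $X\perp Y\mid\mathbf S$ if and only if $\mathbf S$ separates $X$ from $Y$ in $H_{An(\{X,Y\}\cup\mathbf S)}$.

**Theorem A.2** (Zhang, 2008; Meek, 1995). Start from the skeleton with circle marks. Applying R0, and then R1–R4 exhaustively, places only correct marks and all arrowheads of the PAG.

- **R0.** Orient all unshielded colliders.
- **R1.** If $U\ast\!\!\to X\circ\!\!-\!\!\ast\,Y$ with $U,Y$ non-adjacent, orient $X\to Y$.
- **R2.** If $X\to Z\ast\!\!\to Y$ or $X\ast\!\!\to Z\to Y$, and $X,Y$ are adjacent, orient $X\ast\!\!\to Y$.
- **R3.** If $A,Y,B$ is an unshielded collider, $A,X,B$ is a path with circles at $X$, and $X,Y$ are adjacent, orient $X\ast\!\!\to Y$.
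- **R4.** Let $A,Q_1,\dots,Q_m,C,B$ be a path with $m\ge1$ and $A,B$ non-adjacent, on which each $Q_i$ is marked as a collider and as a parent of $B$. If $C\in Sep(B,A)$, orient $C\to B$. Otherwise orient $Q_m\leftrightarrow C\leftrightarrow B$.

The remaining tails are obtained by repeatedly turning $X\circ\!\!\to Y$ into $X\to Y$ in the following cases.

- **R8.** $X\to B\to Y$ for some $B$.
- **R9.** An unshielded possibly directed path from $X$ to $Y$ has a second node that is neither equal nor adjacent to $Y$.
- **R10.** $B\to Y\gets C$, and there are unshielded possibly directed paths from $X$ to $B$ and to $C$ whose second nodes are distinct and non-adjacent.

For a DAG, R0–R3 yield the CPDAG when each edge with an arrowhead is read as directed.

**Lemma A.1** (Lem. B.1 in Zhang, 2008; see also Perković et al., 2018). Every possibly directed path in $\mathcal G$ has a subsequence that is an unshielded possibly directed path with the same endpoints.

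We also collect three standard facts. Let $Dis^+(X)$ consist of $X$, the nodes joined to $X$ by bidirected paths, and the parents of all these nodes.

**Lemma A.2.**

- (a) If a trek between distinct $X$ and $Y$ avoids $\mathbf S$, then $X\not\perp Y\mid\mathbf S$.
- (b) Distinct nodes joined by a walk whose interior nodes are all colliders are adjacent in $H$. In particular, $X\in Dis^+(Z)$ implies $Dis^+(Z)\subseteq MB^+(X)$.
- (c) Non-adjacent nodes $A,B$ are separated by a set $\mathbf S(A,B)\subseteq MB(A)$. If $A\notin An(B)$, this set lies in $Dis^+(A)$.

*Proof.* (a) The trek lies in $An(\{X,Y\})$, so Thm. A.1 applies.

(b) Cutting out the loops of the walk leaves a collider path. Any two nodes of $Dis^+(Z)$ are joined by such a walk.

(c) Let $\mathbf A=An(\{A,B\})$. Since some set separates $A$ and $B$, they are non-adjacent in $H_{\mathbf A}$. By Thm. A.1, the set $\mathbf S(A,B)$ of neighbors of $A$ in $H_{\mathbf A}$ separates them. If $A\notin An(B)$, then $A$ has no child in $\mathbf A$. Every collider path from $A$ in $G[\mathbf A]$ then starts with an arrowhead at $A$, so it ends in $Dis^+(A)$. ∎

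### A.2 Proof of Lem. 4.1

(a) The first claim follows from Thm. A.1 and $H_{\mathbf A}\subseteq H$. Every node is an ancestor of a sink. So if $\mathbf W$ contains no sink, then $An(\mathbf V\setminus\mathbf W)=\mathbf V$, and the graph in Thm. A.1 is $H$ itself.

(b) Some path that m-connects $X$ and $Y$ given $\mathbf S$ is blocked by adding $Z$. Thus $Z$ is a non-collider on it and has a child.

(c) If $Z$ were a sink, joining the collider paths from its two neighbors would give a walk of colliders. By Lem. A.2(b), the neighbors would be adjacent in $H$. ∎

### A.3 Proof of Lem. 4.2

Close preserves conditions 1–3 of validity by Lem. 4.1(a) and (c), and it establishes condition 4. Hence, in a valid state:

> (∗) If $A-B-C$ is a path in $\hat H$ with $A,B\in\mathbf R$, then either $A-C$ is in $\hat H$, or it is not in $H$ and $B\in\mathbf K$.

Take a shortest path in $\hat H[\mathbf R]$ from a node of $\mathbf K$ to $\mathbf T$. It has no chords, so its interior lies in $\mathbf K$ by (∗). A breadth-first search from $\mathbf T$ in $\hat H[\mathbf K]$ therefore yields $F$.

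In each listed component, every prefix $V_1,\dots,V_j$ is connected in $H$. Only $V_1$ can be a target, so $V_2,\dots,V_m$ are not sinks. By Lem. 4.1(a), $\mathrm{Open}(X,V_1,\{V_2,\dots,V_j\})$ holds exactly when $X$ has an $H$-neighbor among $V_1,\dots,V_j$. Thus every binary search returns a new neighbor, and discarded components contain none. New edges end in $\mathbf K$, so the state is valid after Close.

The forest starts with $t$ components. Each individually deleted node lies in $MB^+(X)\cap\mathbf R$ and splits its component into at most $k$ pieces. Each piece is tested once before it is discarded or searched. This gives the bound. ∎

### A.4 Proof of Lem. 4.3

We use induction on $|\mathbf W|$. In an iteration, $\mathrm{Open}(X,Y,\cdot)$ fails on $\mathbf W\cap\mathbf K$ and holds on $\mathbf W$. Binary search keeps a failing lower set and a succeeding upper set, so it finds $\mathbf W'$ and $Z$ with at most $\lceil\log_2r\rceil$ tests.

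Let $\mathbf S=\mathbf V\setminus(\mathbf W'\cup\{X,Y,Z\})$. Some path m-connects $X$ and $Y$ given $\mathbf S$, and it contains $Z$ because adding $Z$ blocks it. Its part from $Z$ to $Y$ avoids $X$, so it is m-connecting given $\mathbf S\cup\{X\}$. Hence $\mathrm{Open}(Z,Y,\mathbf W')$ holds. By symmetry, so does $\mathrm{Open}(X,Z,\mathbf W')$.

By induction, the recursive call gives $Z$ an edge in $\hat H[\mathbf R]$, so $Z$ is reached. It is not a sink by Lem. 4.1(b), so adding it to $\mathbf K$ preserves validity. The updated arguments satisfy the hypotheses again, and $\mathbf W\cup\{Y\}$ has shrunk strictly.

When the loop ends, Lem. 4.1(a) shows that $X$ is adjacent in $H$ to $Y$ or to a node of $\mathbf W\cap\mathbf K$. Line 2 or line 3 puts this edge in $\hat H$, and both preserve validity.

A pivot $Z$ is outside $\mathbf K$ when chosen. All pivots of its recursive call lie in $\mathbf W'$, which excludes $Z$, and afterwards $Z\in\mathbf K$. So $Z$ is never chosen again. ∎

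### A.5 Proof of Lem. 4.4

During Step 2 all edges of $\hat H$ lie within $\mathbf R$. The second node of a pending pair is therefore reached, and Lem. 4.3 applies. Each iteration clears a pair or gives $X$ a new neighbor, so the step terminates.

Let $V_0,\dots,V_m$ be a trek with $V_m\in\mathbf T$ and $m\ge1$. All its nodes lie in $\mathbf R$. By induction on $m$, we may assume that $V_1,\dots,V_m$ is a walk in $\hat H$. Put $X=V_0$ and suppose that $V_1\notin\hat N(X)$ after Step 2.

Let $j$ be maximal such that $V_1,\dots,V_j\notin\hat N(X)$. None of these nodes equals $X$, since $V_i=X$ with $i\ge2$ would give $V_{i-1}\in\hat N(X)$. Either $j=m$ and $V_j\in\mathbf T$, or $V_{j+1}$ is a common $\hat H$-neighbor of $X$ and $V_j$. As no pair is pending, $(X,V_j)$ was cleared.

The test that cleared it found independence given a subset of $(\mathbf V\setminus\mathbf R)\cup\hat N(X)$. The trek $V_0,\dots,V_j$ avoids this set, contradicting Lem. A.2(a). ∎

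### A.6 Proof of Lem. 4.5

By Lem. 4.4, all of $\mathbf R$ is reached. Step 3 therefore preserves validity, by Lems. 4.1(b) and 4.2. Let $\mathbf K^\ast$ be the set $\mathbf K_0$ of the last round. At the end, $\hat N(Y)=MB(Y)$ for all $Y\in\mathbf K^\ast$.

**Shortest treks are unshielded paths.** Let $V_0,\dots,V_m$ be a shortest trek from $V_0$ to $\mathbf T$. A trek consists of two directed paths that start at one node or at the two ends of a bidirected edge. A repeated node lies on both, and cutting out the part between its occurrences gives a shorter trek. So the trek is a path.

Suppose that $V_{i-1}$ and $V_{i+1}$ are adjacent, and use their edge as a shortcut. If the preceding edge points into $V_{i-1}$, then $V_{i-1}\to V_i\to V_{i+1}$, so the shortcut is $V_{i-1}\to V_{i+1}$. Thus $V_{i-1}$ does not become a collider, and by symmetry neither does $V_{i+1}$. This contradicts minimality.

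**Their interior nodes lie in $\mathbf K^\ast$.** Suppose that $V_i\notin\mathbf K$ after Step 2, where $0<i<m$. Let $j>i$ be minimal with $V_j\in\mathbf K$ at that time. By Lem. 4.4 the trek is a path in $\hat H$. Applying (∗) successively at $V_i,\dots,V_{j-1}$ shows that $V_{i-1}$ is adjacent in $\hat H$ to all of $V_i,\dots,V_j$. Hence $j-i<\hat k$.

For $0<l<m$, the nodes $V_{l-1}$ and $V_{l+1}$ are non-adjacent in $G$, so a subset of $MB(V_{l+1})$ separates them. By Lem. A.2(a), it contains $V_l$ and no longer separates them once $V_l$ is removed. So processing $V_{l+1}$ puts $V_l$ in $\mathbf K$. After $j-i$ rounds we have $V_i\in\mathbf K$, and therefore $V_i\in\mathbf K^\ast$.

**All blankets in $\mathbf R$ are found.** Let $X=C_0,C_1,\dots,C_\ell=Z$ be a collider path with $X\in\mathbf R$. We show by induction on $\ell$ that $X-Z$ is in $\hat H$.

If $\ell\ge2$ and $C_1\in\mathbf R$, then $X-C_1$ and $C_1-Z$ are in $\hat H$ by induction, and (∗) applies. If $X\in\mathbf T$, then $X\in\mathbf K^\ast$ and we are done.

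So assume that $X\notin\mathbf T$, and that $\ell=1$ or $C_1\notin\mathbf R$. Let $X,Y,\dots$ be a shortest trek to $\mathbf T$. Then $Y\in\mathbf K^\ast$ and $X-Y$ is in $\hat H$, so we may assume $Z\ne Y$. Consider the walk $C_1,X,Y,\dots$.

- If $X$ is not a collider on it, the walk is a trek to $\mathbf T$. Then $C_1\in\mathbf R$, so $\ell=1$, and Lem. 4.4 gives the edge.
- If $X$ is a collider on it, all interior nodes of the walk $Y,X,C_1,\dots,Z$ are colliders. Hence $Z\in MB(Y)=\hat N(Y)$, and (∗) applied to $X-Y-Z$ gives the edge. ∎

### A.7 Proof of Lem. 4.6

By Lems. 4.5 and A.2(c), Step 4 finds the correct adjacencies of each $X\in\mathbf R$ and valid separating sets. For $Y\notin MB^+(X)$, it can take $Sep(X,Y)=MB(X)$.

**Soundness.** The following arguments apply to every graph equivalent to $G$. In A1, the edge $Y\to X$ would put $X$ in $\mathbf R$. In A2, the edge $Y\to X$ would put $Y$ in $An(\{A,B\}\cup\mathbf S)$, so adding $Y$ would preserve the separation by Thm. A.1. In A3, $X$ lies in a separating set of $U$ and $Y$, so it is not a collider between them.

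**Witnesses.** A *witness* for adjacent nodes $(X,Y)$ is a triple $(A,B,\mathbf S)$ such that:

- $A\perp B\mid\mathbf S$ and $X\in An(\{A,B\})$;
- some collider path from $A$ to $B$ lies in $An(\{A,B,Y\})$.

The witness lies *in* a set if that set contains $\{A,B\}\cup\mathbf S$. Both conditions persist when $X$ is replaced by an ancestor or $Y$ by a descendant.

If $X,Y\in\mathbf R$, a witness in $MB^+(X)$ triggers A2. Indeed, the collider path and Thm. A.1 give $Y\notin An(\{A,B\}\cup\mathbf S)$. Let $\mathbf S'=(\mathbf S\cup\{X\})\setminus\{A,B\}$. Then $A\perp B\mid\mathbf S'$, since the ancestral set is unchanged. The collider path gives $A\not\perp B\mid\mathbf S'\cup\{Y\}$.

**Claim.** Run R0–R4 on the whole graph, or R0–R3 for a CPDAG. Every arrowhead $X\ast\!\!\to Y$ that is placed satisfies:

1. If $X\leftrightarrow Y$ in $G$, then $(X,Y)$ has a witness in $Dis^+(X)$.
2. If $X\to Y$ in $G$, then $(X,Y)$ has a witness in $MB^+(X)$, or an arrowhead $U\ast\!\!\to X$ was placed earlier with $U\ne Y$ not adjacent to $Y$.

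We use induction on the order of placement, and first treat two patterns.

*Pattern I: $A,Y,B$ is an unshielded collider in $G$, and either $X=A$ or $A,X,B$ is a path on which $X$ is not a collider.*

One of $A,B$ is a descendant of $X$, so any separating set of $A$ and $B$ gives a witness. Choose a descendant $D\in\{A,B\}$ of $X$ that is not an ancestor of the other node $D'$. This is possible by acyclicity. By Lem. A.2(c), $\mathbf S(D,D')\subseteq Dis^+(D)$. Note also that $A,B\in Dis^+(Y)$.

If $X\leftrightarrow Y$, then $D\leftrightarrow Y$, since $D\to Y$ would make $X$ an ancestor of $Y$. The witness then lies in $Dis^+(D)=Dis^+(Y)=Dis^+(X)$.

If $X\to Y$, then $A,B\in MB^+(X)$ by Lem. A.2(b). When $X=A$, we use $\mathbf S(A,B)\subseteq MB(X)$. Otherwise $D$ is a child of $X$, so $Dis^+(D)\subseteq MB^+(X)$.

*Pattern II: $X\ast\!\!\to Z$ and $Z\ast\!\!\to Y$ were placed earlier, and one of these edges is directed in $G$.*

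Suppose that $Z\leftrightarrow Y$, so that $X\to Z$. By induction $(Z,Y)$ has a witness in $Dis^+(Z)$, which is also a witness for $(X,Y)$. This set lies in $MB^+(X)$, and it equals $Dis^+(X)$ if $X\leftrightarrow Y$.

Now suppose that $Z\to Y$. Any witness for $(X,Z)$ is one for $(X,Y)$. If $X\leftrightarrow Y$, then $X\leftrightarrow Z$, and induction gives a witness in $Dis^+(X)$. If $X\to Y$, we are done unless $X\to Z$ and an earlier arrowhead $U\ast\!\!\to X$ has $U\ne Z$ not adjacent to $Z$. In that case $U\ne Y$. If $U$ is not adjacent to $Y$, part 2 holds. Otherwise $U\ast\!\!\to Y$ in $G$, since $Y\to U$ would make $X$ an ancestor of $U$. Pattern I then applies with $A=Z$ and $B=U$.

*The rules.* R0 and R3 are instances of Pattern I. R1 gives the second alternative of part 2. R2 is an instance of Pattern II, and so is the arrowhead $C\ast\!\!\to B$ in R4, with $Z=Q_m$.

It remains to treat the two arrowheads at $C$ when R4 orients $Q_m\leftrightarrow C\leftrightarrow B$. The path in R4 is then a collider path in $An(\{A,B,C\})$. We have $B\notin An(A)$, because $Q_1\to B$ and $A\ast\!\!\to Q_1$. Thus $(A,B,\mathbf S(B,A))$ lies in $Dis^+(B)=Dis^+(Q_m)$. It is a witness for both $(B,C)$ and $(Q_m,C)$, which proves the claim.

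**Completeness.** Consider the arrowheads $X\ast\!\!\to Y$ with $Y\in\mathbf R$ in order of placement. If $X\notin\mathbf R$, then A1 applies. If $X\in\mathbf R$ and the claim gives a witness, then A2 applies. Otherwise the earlier arrowhead $U\ast\!\!\to X$ is marked by induction. Since $X\to Y$ in $G$, Lem. A.2(a) gives $X\in Sep(Y,U)$, and A3 applies. Thm. A.2 completes the proof. ∎

### A.8 Proofs of Thm. 4.1 and Its Corollaries

**Correctness.** Let $\mathbf P=PossAn(\mathbf T)$. By Lem. A.1, each node of $\mathbf P$ has an unshielded possibly directed path to $\mathbf T$. Unshielded colliders are marked in $\mathcal G$, so this path is a trek in $G$. Hence $\mathbf P\subseteq\mathbf R$.

Every possibly directed path that ends in $\mathbf P$ lies in $\mathbf P$. So Lem. 4.6 determines $\mathbf P$ and all arrowheads on it. This settles the CPDAG.

For the PAG, consider a rule that places the tail of $X\to Y$ with $Y\in\mathbf P$. Rule R1 is covered by A3. Rules R4 and R8–R10 use only:

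- adjacencies, non-adjacencies and separating sets of pairs with a node in $\mathbf P$;
- arrowheads at nodes of $\mathbf P$, and possibly directed paths within $\mathbf P$;
- earlier tails on edges into nodes of $\mathbf P$, and such edges lie within $\mathbf P$.

The first two kinds of information are known exactly. By induction, TRAIL places every tail of $\mathcal G$ on edges within $\mathbf P$. It places no others, since its premises hold in $\mathcal G$, which is closed under the rules.

**Number of tests.** At most $kr$ edges enter $\hat H$, and there are at most $r$ pivots. The tests are as follows.

- Step 1 uses at most $nt$.
- All runs of Close together use at most $k^2r$, since the middle node of each examined path is in $\mathbf R$.
- All binary searches together use $O(kr\log r)$, since each yields a new edge or a pivot.
- Step 2 clears at most $r(t+k^2)$ pairs. It makes at most $kr+r$ calls to Connect, including recursive calls. The loop conditions and Attach account for $O(kr(t+k^2))$ further tests.
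- Step 3 has at most $k+1$ rounds. Since $\sum_X|MB^+(X)\cap\mathbf R|\le(k+1)r$, Attach uses at most $nt+k(k+1)r$ further tests per round.
- Processing nodes in Step 3, and all of Step 4, use $O(k^22^k)$ tests per node of $\mathbf R$.

Since $r\le n$ and $k\le2^k$, the total is $O(knt+kr\log r+k^22^kr)$. ∎

**Proof of Cor. 4.1.** In a CPDAG, the effect of $X$ on $Y$ is identifiable exactly when all possibly directed paths from $X$ to $Y$ start with a directed edge (Perković, 2020). The optimal set consists of the parents of the nodes after $X$ on these paths, excluding $X$ and the possible descendants of those nodes (Henckel et al., 2022). The locally valid parent sets depend only on the subgraph on $X$, its parents and its undirected neighbors (Maathuis et al., 2009). All of this can be read within $\mathbf P$.

In a PAG, call the possible descendants of the nodes after $X$ on these paths *forbidden*. By Perković et al. (2018), a set is valid exactly when:

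1. each of these paths starts with a visible edge out of $X$;
2. the set contains no forbidden node;
3. the set blocks every other definite-status path from $X$ to $Y$.

Moreover, if any set is valid, then so is $PossAn(\{X,Y\})$ without $X$, $Y$ and the forbidden nodes. This candidate lies in $\mathbf P$ and can be read there.

An edge $X\to Z$ is visible if some node not adjacent to $Z$ has a collider path into $X$ whose interior nodes are parents of $Z$. For $Z\in\mathbf P$, Step 4 provides all marks and adjacencies that this involves. Finally, a definite-status path left open by a subset of $\mathbf P$ is m-connecting in $G$, so it lies in $An(\mathbf P)=\mathbf P$. All three conditions can therefore be checked. ∎

**Proof of Cor. 4.2.** Scan the nodes, and add a node to $\mathbf T$ if it is marginally independent of each node already there. Marginally independent nodes have no common ancestor, and every node descends from a source. Hence $|\mathbf T|\le s$, and the scan uses at most $ns$ tests.

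By construction $\mathbf R=\mathbf V$. TRAIL therefore finds the whole skeleton and a separating set for every non-adjacent pair, and Thm. A.2 yields $\mathcal G$. ∎

### A.9 Proof of Thm. 5.1

Let the algorithm perform at most $q$ tests. We use one observation throughout. Suppose that $G$ and $G'$ require different outputs. Then the run on $G$ performs, with probability at least $1/3$, a test on which $G$ and $G'$ disagree. This holds because runs with the same random bits coincide until such a test occurs.

**(a)** Let $m=\lfloor(n-2)/3\rfloor$. Take a path $Y,X,C_1,\dots,C_m$, extended beyond $C_m$ by any leftover nodes. For a permutation $\sigma$ of $\{1,\dots,m\}$, attach leaves $A_i$ and $B_{\sigma(i)}$ to each $C_i$. We orient this tree in two ways.

- In $G_\sigma$, all edges point away from $Y$. No edge mark is invariant, and the effect of $X$ on $Y$ is not identifiable.
- In $G_{\sigma,i}$, we have $A_i\to C_i\gets B_{\sigma(i)}$, and all other edges point away from $C_i$. Rules R0 and R1 orient $C_1\to X\to Y$, and the effect is identifiable.

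Blankets have size at most 4. The only path with a collider in either graph is $A_i,C_i,B_{\sigma(i)}$ in $G_{\sigma,i}$. So the graphs disagree only on tests between $A_i$ and $B_{\sigma(i)}$.

By the observation, the run on $G_\sigma$ tests at least $m/3$ of the pairs $\{A_i,B_{\sigma(i)}\}$ in expectation. Draw $\sigma$ uniformly, and fix random bits for which this expectation is still at least $m/3$. With probability at least $1/6$, at least $h=\lceil m/6\rceil$ of these pairs are tested.

There are at most $2^q$ possible sequences of answers. For each, there are at most $2^q$ ways to select $h$ tested pairs. Any fixed $h$ pairs are all matched by $\sigma$ with probability at most $(m-h)!/m!\le(m-h)^{-h}$. Therefore
$$\tfrac16\le4^q(m-h)^{-h},$$
which gives $q=\Omega(n\log n)$.

**(b)** Let $p=\lfloor\min(t,n/2)/2\rfloor$. Take $p$ disjoint edges $X_i\to Y_i$ between targets, and leave all other nodes isolated. The effect of $Y_i$ on $X_i$ is not identifiable.

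Adding $Z\to Y_i$ for an isolated node $Z$ makes this effect identifiable as zero. It changes only tests between $Z$ and $X_i$ or $Y_i$. These families of tests are disjoint for different $(i,Z)$. By the observation, $q\ge p(n-2p)/3=\Omega(nt)$.

**(c)** Take a complete DAG on $k+1$ nodes that include $X,Y,Z$, and leave the other nodes isolated. The effect of $Y$ on $X$ is not identifiable.

For a subset $\mathbf S$ of the remaining $k-2$ clique nodes, order the clique as $\mathbf S,X,Z,Y$ followed by the rest, and delete $X\to Z$. The unshielded collider at $Y$ makes the effect identifiable as zero. The only tests that change are those between $X$ and $Z$ whose conditioning set meets the clique in exactly $\mathbf S$. Hence $q\ge2^{k-2}/3$. ∎

### A.10 Proof of Thm. 5.2

In both parts the skeleton is a forest, so we may assume that the output has fewer than $n$ edges. Extend the algorithm by a marginal test for each edge it outputs, and let $q$ bound the total number of tests. This adds at most $n$ tests. Fix random bits for which the algorithm succeeds on at least $2/3$ of the instances considered.

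**(a)** Place the nodes in positions $1,\dots,n$ of a path uniformly at random. Direct each edge from its odd to its even position. A test $(X,Y,\mathbf S)$ reports dependence exactly when, strictly between $X$ and $Y$, the set $\mathbf S$ contains all even nodes and no odd node.

A *link* is an ordered pair of nodes in consecutive positions. A dependent answer *exposes* all links between its two nodes, together with the parities of their positions. Exposed links partition the path into intervals, which we call *blocks*.

A test is *productive* if it reports dependence between different blocks. Given that a test is not productive, its answer follows from what is exposed. It reports independence if its nodes are in different blocks, and otherwise the order and parities within the block determine it.

Let $M=\lfloor n/20\rfloor$. A successful run exposes all links. We record it up to the first time that at least $M$ links are exposed. The record contains:

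- the indices of the $m$ productive tests;
- their numbers $\ell_1,\dots,\ell_m\ge1$ of new links, with the last truncated so that the sum is $M$;
- for each productive test, which of its nodes is on the left, and the parity of that node;
- for the $i$-th productive test, the $\ell_i$ blocks that follow the block of its left node.

The first $\ell_i-1$ listed blocks lie strictly between the tested nodes. For $i<m$, the last listed block is that of the right node, so it is already determined. For $i=m$, it has at most $n$ possibilities.

There are fewer than $M$ blocks with more than one node. Of two consecutive single-node blocks strictly between the tested nodes, exactly one lies in $\mathbf S$. So the number of choices for two consecutive interior blocks is at most
$$2|\mathbf S|(n-|\mathbf S|)+2Mn\le0.6n^2\le(0.8n)^2.$$
A list of $j$ interior blocks thus has at most $\frac54(0.8n)^j$ possibilities. The number of records with $m$ productive tests is at most
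$$n\binom qm\binom{M-1}{m-1}5^m(0.8n)^{M-m}.$$

A record lets us replay the run, and it specifies $M$ distinct links. A random order contains all of them with probability at most $(n-M)!/n!\le(0.95n)^{-M}$. Summing over records, and using $\sum_mx^m/(m!)^2\le e^{2\sqrt x}$, gives
$$\frac23\le n\Big(\frac{16}{19}\Big)^M\sum_m\frac{(25qM/4n)^m}{(m!)^2}\le n\Big(\frac{16}{19}\Big)^M\exp\Big(5\sqrt{qM/n}\Big).$$

If $q\le nM/1000$, the last exponent is below $0.16M$, while $\ln(19/16)>0.17$. The right side then tends to zero, a contradiction. Hence $q=\Omega(n^2)$.

**(b)** Directed paths have one source and $n!/2$ different skeletons. Counting sequences of answers gives the bound $\Omega(n\log n)$.

For the other term we may assume $s\le n/2$. Let $\ell=\lfloor n/(2s)\rfloor$ and $N=s\ell\ge n/4$. Fix $s$ disjoint directed paths of $\ell$ nodes, called *spines*, and extend the first by any leftover nodes. For each level $j\le\ell$, assign a fixed group of $s$ leaves bijectively as children of the $s$ spine nodes at that level. This gives $(s!)^\ell\ge(s/e)^N$ instances, each with $s$ sources and blankets of size at most 3.

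Call all spine nodes exposed. A test is productive if it reports dependence and one of its two nodes is not yet exposed. It then exposes both nodes, together with their common spine. As before, the answer to an unproductive test follows from what is exposed.

A successful run exposes all $N$ leaves. If it has $m$ productive tests, then $m\ge N/2$, and exactly $N-m$ of them expose two leaves. Only for those tests must the spine be recorded. The instance is therefore determined by $m$ indices and $N-m$ spines.

Write $q=\varepsilon sN$ and suppose that $2e\varepsilon\le1/2$. Then
$$\frac23\Big(\frac se\Big)^N\le\sum_{N/2\le m\le N}\binom qm s^{N-m}\le s^N\sum_{m\ge N/2}(2e\varepsilon)^m\le2s^N(2e\varepsilon)^{N/2}.$$
So $\varepsilon$ is bounded below by a positive constant, and $q=\Omega(ns)$. The $n$ added tests are absorbed by the bound $\Omega(n\log n)$, which gives $\Omega(n(s+\log n))$. ∎
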